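\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\im}{Im}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\xv}{\mathcal{X}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\WA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The exponential cost of missing samples for multiband signals and Vandermonde matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

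\begin{abstract}
A signal with spectrum in a compact set $\Sigma$ is observed on a fraction $\gamma$ of every time interval of length $a$. For a single band, the best stability constant behaves like $(1/\gamma)^{a|\Sigma|/2\pi}$ when $a$ is large and $\gamma$ is small. We show that several bands obey a different law. If $\Sigma$ fills at least a fraction $\beta$ of its convex hull, then as $a\to\infty$ the constant is at most $(C/\beta\gamma)^{a|\Sigma|/2\pi}$. In the worst case the rate $\log(1/\beta\gamma)$ is asymptotically exact, provided that $\gamma\to0$ and $\log(1/\beta)=o(\gamma^{-1/2})$. In particular, for small $\gamma$, adding bands of arbitrarily small total length to an interval can raise the constant to $\exp(c\gamma^{-1/2}a|\Sigma|)$. Hence there is no Logvinenko--Sereda inequality for $n$ bands with constant $(C/\gamma)^{C(n+a|\Sigma|)}$. For nodes in an arc of length at most $c\gamma$, we deduce bounds for all singular values of Vandermonde matrices with missing rows.
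\end{abstract}

\maketitle

\section{Introduction}

Given distinct nodes $\xv=\{x_1,\dots,x_s\}\subset(-\pi,\pi]$ and a finite set of rows $R\subset\ZZ$, let
\[
\VV_R(\xv):=\bigl[e^{ikx_j}\bigr]_{k\in R}^{1\le j\le s},
\]
and write $\VV_N$ when $R=\{0,\dots,N\}$. The singular values of these matrices govern the stability of super-resolution. Batenkov and Goldman \cite{BG} bounded those of $\VV_N$, for clustered nodes, by applying Tur\'an's inequality to the sum $\sum_jc_je^{itx_j}$. They asked for estimates in which the total number of nodes $s$ plays no role, so that very long spike trains can be treated. For consecutive rows, estimates of this kind are now available; see \cite{Li}.

Tur\'an's method also applies when samples are missing. By Nazarov's extension \cite{Na}, observing an exponential sum on only a fraction $\gamma$ of an interval costs at most a factor $(C/\gamma)^{s-1}$. This brings back $s$, now in the exponent. To remove it, one should use only a set $\Sigma$ which contains the clusters. Thus we look for the best constant in
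\begin{equation}\label{eq:LS}
\|f\|_{L^2(\RR)}\le\KK\,\|f\|_{L^2(E)},\qquad\spec f\subset\Sigma,
\end{equation}
where $\spec f$ is the support of the Fourier transform, and $E$ is any set containing a fraction $\gamma$ of every interval of length $a$. This is the Logvinenko--Sereda inequality \cite{LS}.

Let $D=a|\Sigma|/2\pi$, the number of degrees of freedom per interval in the sense of Landau \cite{La}. Two cases are well understood:
\begin{enumerate}
\item If $\Sigma$ is an interval, then $\KK\le(C/\gamma)^{C(D+1)}$, and this is optimal up to $C$ \cite{Ko}.
\item If $\Sigma$ is a union of $n$ intervals and $E$ is $a$-periodic, then $\KK\le(C/\gamma)^{D+n}$.
\end{enumerate}
Both suggest that each degree of freedom costs a fixed power of $\gamma$, wherever the bands are placed.

We show that this is false, and find the law which replaces it. Suppose that $|\Sigma|\ge\beta\diam\Sigma$. For large $a$ we prove $\KK\le(C/\beta\gamma)^D$ (Theorem \ref{thm:upper}), and we construct examples (Theorem \ref{thm:lower}) showing that in the worst case
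\begin{equation}\label{eq:law}
\KK=\Bigl(\frac1{\beta\gamma}\Bigr)^{(1+o(1))D}.
\end{equation}
Here first $a\to\infty$, and then $\gamma\to0$ with $\log(1/\beta)=o(\gamma^{-1/2})$. In this range the occupancy in frequency matters exactly as much as the occupancy in time. Since $\beta$ may be exponentially small in $\gamma^{-1/2}$, the cost of one degree of freedom can be $\exp(c\gamma^{-1/2})$ (Corollary \ref{cor:nopoly}).

The main new ingredient is the construction. The spectrum consists of one wide band and many very narrow ones. The set $E$ is periodic on each of a sequence of nested zones, with a period that changes from zone to zone. We start from a function vanishing on $E$ and correct its forbidden frequencies in many steps. In each step the narrow bands superoscillate so as to push the current error out into a fresh zone. There we are free to choose the period of $E$, and a suitable choice lets us exchange the error for a smaller one.

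Section \ref{sec:spectrum} transfers both bounds to the singular values of $\VV_R$.

\section{Main results}

Throughout, $c,C,C_0,C_1,\dots$ are positive absolute constants unless a dependence is indicated, and $0<\gamma\le1/2$. We put $\Sigma_\delta=\Sigma+[-\delta,\delta]$.

\begin{definition}[Thick sets]
A measurable set $E\subset\RR$ is $(\gamma,a)$-thick if $|E\cap I|\ge\gamma a$ for every interval $I$ of length $a$. For $a\in\NN$, a subset of $\ZZ$ (or of $\{0,\dots,N\}$) is $(\gamma,a)$-thick if it contains at least $\gamma a$ of any $a$ consecutive elements of $\ZZ$ (or of $\{0,\dots,N\}$).
\end{definition}

\begin{definition}[Cost per degree of freedom]
For a compact set $\Sigma$ of positive measure, let $\KK(\Sigma,a,\gamma)$ be the least $\KK$ such that \eqref{eq:LS} holds for all $(\gamma,a)$-thick $E\subset\RR$. For $0<\beta\le1$ let
\[
\kappa(\beta,\gamma):=\sup_{|\Sigma|\ge\beta\diam\Sigma}\ \limsup_{a\to\infty}\ \frac{2\pi}{a|\Sigma|}\log\KK(\Sigma,a,\gamma).
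\]
\end{definition}

The upper bound is not asymptotic, and it also covers discrete observations.

\begin{theorem}\label{thm:upper}
Let $0<\eps\le1$ and let $\Sigma$ be compact and nonempty. Suppose that $\Sigma_\delta\subset[-\Omega,\Omega]$ and $a\delta\ge C(\eps)\log(2\Omega/\delta)$. Put
\begin{equation}\label{eq:K}
K:=\Bigl(\frac{C_1\Omega}{\gamma|\Sigma_\delta|}\Bigr)^{(1+\eps)a|\Sigma_\delta|/2\pi}.
\end{equation}
Then every $f\in L^2(\RR)$ with $\spec f\subset\Sigma$ satisfies:
\begin{enumerate}
\item[(i)] $\|f\|_2\le K\|f\|_{L^2(E)}$ for every $(\gamma,a)$-thick $E\subset\RR$;
\item[(ii)] $\|f\|_2\le K\|f\|_{\ell^2(R)}$ for every $(\gamma,a)$-thick $R\subset\ZZ$, provided $\Omega\le c\gamma$.
\end{enumerate}
\end{theorem}

Our principal result is the matching lower bound.

\begin{theorem}\label{thm:lower}
Let $0<\beta\le1$, and suppose that
\[
\kappa_0:=\Bigl(1-C_2\sqrt\gamma\,\log\frac1\beta-C_2\Bigl(\log\frac1\gamma\Bigr)^{-1/3}\Bigr)\log\frac1{\beta\gamma}>0 .
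\]
Then there is a finite union of intervals $\Sigma$ with $|\Sigma|\ge\beta\diam\Sigma$ such that
\[
\KK(\Sigma,a,\gamma)\ge\exp\bigl(\kappa_0\,a|\Sigma|/2\pi\bigr)\qquad\text{for all sufficiently large }a.
\]
One of the intervals can be made to carry a fraction of $|\Sigma|$ arbitrarily close to $1$.
\end{theorem}

\begin{corollary}\label{cor:rate}
We have $\kappa_0\le\kappa(\beta,\gamma)\le\log(1/\beta\gamma)+C$. In particular
\[
\kappa(\beta,\gamma)\sim\log\frac1{\beta\gamma}\qquad\text{as }\gamma\to0\text{ and }\sqrt\gamma\,\log(1/\beta)\to0 .
\]
\end{corollary}

\begin{corollary}\label{cor:nopoly}
For every sufficiently small $\gamma$ there is a union $\Sigma$ of $n=n(\gamma)$ intervals of a common length $b$ such that
\[
\KK(\Sigma,a,\gamma)\ge\exp\bigl(c\gamma^{-1/2}\,n(1+ab)\bigr)\qquad\text{for all sufficiently large }a.
\]
Consequently no bound $\KK\le(C/\gamma)^{Cn(1+ab)}$ holds with an absolute constant $C$.
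\end{corollary}

\begin{remark}
The condition $\Omega\le c\gamma$ in Theorem \ref{thm:upper}(ii) excludes aliasing. Some such condition is needed, since $R=m\ZZ$ cannot distinguish frequencies which differ by $2\pi/m$.
\end{remark}

\section{Prior art}

For an interval $\Sigma$ of length $b$, the theorem of Logvinenko and Sereda \cite{LS} gives $\KK\le\exp(C(ab+1)/\gamma)$. Kovrijkine \cite{Ko} improved this to $(C/\gamma)^{C(ab+1)}$ and showed that this form is optimal. For $n$ intervals of length $b$ he used the Tur\'an--Nazarov inequality to prove
\begin{equation}\label{eq:Ko}
\KK\le(C/\gamma)^{ab(C/\gamma)^n+n},
\end{equation}
without claiming optimality. Versions on the torus are due to Egidi and Veseli\'c \cite{EV}.

Applied to the convex hull of $\Sigma$, the single-band theorem gives $\kappa(\beta,\gamma)\le C\beta^{-1}\log(1/\gamma)$. The single-band example gives a lower bound of order $\log(1/\gamma)$, and we know of no larger one in the literature. Corollary \ref{cor:rate} improves both bounds and makes them meet in the stated range.

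The periodic case (2) of the Introduction is a standard consequence of \cite{Na}. One splits $f$ along the progressions $x+\frac{2\pi}a\ZZ$, each of which meets $\Sigma$ in at most $D+n$ points. So the sets $E$ in Theorem \ref{thm:lower} cannot in general be $a$-periodic. A recent proof of Nazarov's inequality is in \cite{Fr}, and a version for discrete sets is in \cite{FY}. The exponent in these results is the number of terms.

For Vandermonde matrices with clustered nodes and consecutive rows, see \cite{LL,BDGY,BG,Li,CLZ}. Exponential rates for Fourier submatrices are studied in \cite{SU}.

We borrow several ideas. Weak-type bounds for a chain of logarithmic derivatives are the engine of \cite{Na}. The passage from integer points to sets of positive measure, by counting components of a sublevel set, follows \cite{FY}. Fourier weights adapted to the spectrum are used for unique continuation in \cite{BD}. Proposition \ref{prop:transport} is a quantitative form of superoscillation \cite{Be}.

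\section{Discussion}

We have not determined what happens for fixed $\gamma$ as $\beta\to0$. Our results give $\sup_\beta\kappa(\beta,\gamma)\ge c\gamma^{-1/2}$ for small $\gamma$. We do not know whether this supremum is finite. The power $\gamma^{-1/2}$ comes from balancing two losses in \eqref{eq:balance}, and it would be interesting to know whether it is the true order.

The examples are worst cases, with very many bands and very large $a$. By \eqref{eq:Ko}, for a bounded number of equal bands the cost stays bounded as $\beta\to0$. It remains to find how many bands are needed for \eqref{eq:law} to appear.

\section{Proofs}

\subsection{Preliminaries on band-limited functions}

We write $\sinc v=(\sin v)/v$. Let $\WA$ be the algebra of functions $g(t)=\int e^{ixt}\,d\mu(x)$, with $\mu$ a finite complex measure, normed by $\|g\|_\WA=\|\mu\|\ge\|g\|_\infty$.

\begin{proposition}[Cutoffs]\label{prop:cutoff}
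For $T,r>0$ and $k\in\NN$ there is $\psi$ with $\spec\psi\subset[-r,r]$, $0\le\psi\le1$, $\|\psi\|_\WA\le Tr$ and
\[
|\psi(t)-1_{[-T,T]}(t)|\le\Bigl(\frac{8k}{r\,\bigl||t|-T\bigr|}\Bigr)^k .
\]
\end{proposition}

\begin{proof}
Convolve $1_{[-T,T]}$ with the probability density proportional to $\sinc^{2k}(rt/2k)$. We have $\int\sinc^{2k}\ge2\cdot4^{-k}$ and $\int_{|v|>V}\sinc^{2k}\le2V^{1-2k}$. So the density has mass at most $(4/V)^k$ on $|t|>2kV/r$.
\end{proof}

We use two classical facts. First, let $I=[-\frac12,\frac12]$ and $L\ge1$. If $g$ is analytic, $|g|\le1$ on $|z|<9$ and $\sup_I|g|\ge e^{-L}$, then $g$ has at most $CL$ zeros in $|z|\le5$, and
\[
g'(t)/g(t)=\sum_j(t-z_j)^{-1}+O(L),\qquad t\in I,
\]
where the sum runs over some of these zeros (Jensen's formula and \cite[\S3.9]{Ti}). Second, for any complex $z_1,\dots,z_m$, the set of real $t$ with $|\sum_j(t-z_j)^{-1}|>\lambda$ has measure at most $Cm/\lambda$ \cite[Lemma 1.2]{Na}.

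\begin{proposition}[Derivatives at one point]\label{prop:jet}
Let $I$ be a closed interval of length $a$. Let $f$ be entire, with $|f|\le M$ on the concentric disc of radius $10a$, and let $1\le n\le L$. Suppose that either
\begin{enumerate}
\item[(i)] $|f|\le\tau$ on a subset of $I$ of measure at least $\gamma a$, or
\item[(ii)] $|f|\le\tau$ at $\gamma a$ or more integers in $I$, and $L\le c\gamma a$.
\end{enumerate}
Then there is $t\in I$ such that
\[
|f^{(k)}(t)|\le(L/a)^k\bigl[(C/\gamma)^n\tau+e^{-L}M\bigr],\qquad0\le k\le n.
\]
\end{proposition}

\begin{proof}
(i) Rescale so that $I=[-\frac12,\frac12]$ and $M=1$. Put $f_k=f^{(k)}/L^k$. By Cauchy's estimate, $|f_k|\le1$ on $|z|\le9$ for $k\le n$. Let $m$ be the first index below $n$ with $\sup_I|f_m|\le e^{-C_3L}$, and let $m=n$ if there is none. If $m<n$ and $C_3$ is large, the two-constants theorem gives $|f_m|\le e^{-L}$ on $|z|\le2$. Then $|f_k|\le e^{-L}$ on $I$ for $m\le k\le n$.

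For $k<m$, the two facts above give $|\{t\in I:|f_{k+1}/f_k|>\lambda\}|\le C/\lambda$. Hence the mean of $\log^+|f_{k+1}/f_k|$ over the set $\{t\in I:|f|\le\tau\}$ is at most $\log(C/\gamma)$. Summing over $k<m$, we find a point of this set at which $|f_k|\le(C/\gamma)^n\tau$ for all $k\le m$.

(ii) If $\sup_I|f|\le e^{-C_3L}M$, the argument above applies with $m=0$. If $\sup_I|f|\le2\tau$, use (i) with $2\tau$. Otherwise $f(z)\overline{f(\bar z)}-\tau^2$ has at most $CL$ zeros in $I$ by Jensen's formula, so $\{t\in I:|f|\le\tau\}$ has at most $CL$ components. A component containing $r$ integers has length at least $r-1$. The set therefore has measure at least $\gamma a-CL\ge\gamma a/2$, and (i) applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

It suffices to take $\eps\le1/20$ and obtain $1+7\eps$ in place of $1+\eps$ in \eqref{eq:K}. By choosing $C(\eps)$ large, we may assume that $a\delta$ is large and that $\log(a\Omega/\eps)$ is as small a multiple of $a\delta$ as we need. Put
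\[
h=\frac{2\pi}{(1+4\eps)a},\qquad y=\eps\delta\ge h,\qquad Y=y/h,
\]
and let $\lambda_1,\dots,\lambda_n$ be the points of $h\ZZ\cap\Sigma_\delta$. Every component of $\Sigma_\delta$ has length at least $2\delta$, so
\begin{equation}\label{eq:n}
(1-\eps)|\Sigma_\delta|\le nh\le(1+\eps)|\Sigma_\delta|.
\end{equation}
In particular $Y\le n\le a\Omega$ and $a\Omega/\eps\le e^n$. Define
\[
\omega(z)=\prod_{j=1}^n(z-\lambda_j+iy),\qquad\Theta(z)=\prod_{j=1}^n\frac{z-\lambda_j}{z-\lambda_j+iy}.
\]
For real $x$, the $k$-th smallest of the numbers $|x-\lambda_j+iy|$ is at least $kh/4$. Hence
\begin{equation}\label{eq:omega}
|\omega(x)|\ge(nh/4e)^n\ge(|\Sigma_\delta|/12)^n.
\end{equation}

\emph{Step 1: polynomial prediction.} We claim that for $0\le u\le(1+\eps)a$ there is a polynomial $p_u(x)=\sum_{k\le n}p_{u,k}x^k$ with
\begin{equation}\label{eq:predict}
|\omega(x)e^{iux}-p_u(x)|\le\frac{c\eps}{a\Omega}|\omega(x)|\quad(x\in\Sigma),\qquad\sum_k|p_{u,k}|\Omega^k\le(C\Omega)^n,
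\end{equation}
where $c$ is as small as we wish.

The function $\Theta$ is a Blaschke product in the half-plane $\im z>-y/2$. The function $e^{iuz}/(z+i\Omega)$ belongs to the Hardy space $H^2$ of this half-plane, with norm at most $e^{uy/2}\sqrt{2\pi/\Omega}$. Decompose it orthogonally as $p/\omega+\Theta v$, with $\deg p<n$ and $v\in H^2$, and set $p_u=(z+i\Omega)p$. On $\RR$ we have $|v|\le\|v\|/\sqrt{2\pi y}$. Therefore
\begin{equation}\label{eq:err}
|\omega(x)e^{iux}-p_u(x)|\le2\sqrt{\Omega/y}\;e^{uy/2}\,|\Theta(x)\,\omega(x)|,\qquad|x|\le\Omega.
\end{equation}
A point $x\in\Sigma$ has $m=\lfloor\delta/h\rfloor\ge Y/2\eps$ of the $\lambda_j$ on each side, the $k$-th of them within distance $kh$. Thus
\[
|\Theta(x)|\le\prod_{k=1}^m\frac{k^2}{k^2+Y^2}\le\frac{\pi Y}{\sinh\pi Y}\,e^{Y^2/m}\le CYe^{-\pi Y+2\eps Y}.
\]
Also $uy/2\le(1-2\eps)\pi Y$. So $e^{uy/2}|\Theta(x)|\le CYe^{-4\eps Y}$, and the first part of \eqref{eq:predict} follows from $Y\ge\eps a\delta/2\pi$. On all of $[-\Omega,\Omega]$ we have $|\Theta|\le1$ and $|\omega|\le(3\Omega)^n$, so \eqref{eq:err} gives $|p_u|\le(C\Omega)^n$ there. The coefficient bound follows from Bernstein's growth estimate for polynomials and Cauchy's estimate.

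\emph{Step 2: choice of points.} Let $I_j=[j\eps a,j\eps a+a]$ for $j\in\ZZ$. Let $M_j$ be the maximum of $|f|$ on the concentric disc of radius $10a$. Let $\mu$ be Lebesgue measure on $E$ in case (i), and counting measure on $R$ in case (ii). Put $\tau_j^2=\frac2{\gamma a}\int_{I_j}|f|^2d\mu$. By Chebyshev's inequality, $|f|\le\tau_j$ on a subset of $I_j$ of $\mu$-measure at least $\gamma a/2$.

Apply Proposition \ref{prop:jet} with $\gamma/2$ and $L=Aa\Omega$, where $A\ge1$ is an absolute constant fixed below. In case (ii) this is allowed because $\Omega\le c\gamma$. Writing $\partial=-i\,d/dt$, we get points $t_j\in I_j$ such that, for all $u$,
\begin{equation}\label{eq:pts}
|p_u(\partial)f(t_j)|\le(CA\Omega)^n\bigl[\gamma^{-n}\tau_j+e^{-Aa\Omega}M_j\bigr].
\end{equation}
The intervals and the discs have overlap $O(1/\eps)$. Using subharmonicity of $|f|^2$ and Plancherel's theorem for the second sum, we have
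\begin{equation}\label{eq:sums}
a\sum_j\tau_j^2\le\frac C{\eps\gamma}\|f\|_{L^2(\mu)}^2,\qquad a\sum_jM_j^2\le\frac C\eps e^{22a\Omega}\|f\|_2^2 .
\end{equation}

\emph{Step 3: absorption.} Let $F=\omega(\partial)f$. By \eqref{eq:predict},
\[
F(t+u)=p_u(\partial)f(t)+r_u(t),\qquad\|r_u\|_2\le\frac{c\eps}{a\Omega}\|F\|_2.
\]
Since $\spec r_u\subset[-\Omega,\Omega]$,
\[
\sum_j|r_u(t_j)|^2\le\sum_j\int_{I_j}\bigl(a^{-1}|r_u|^2+2|r_ur_u'|\bigr)\le\frac{C\Omega}\eps\|r_u\|_2^2 .
\]
The intervals $[t_j,t_j+(1+\eps)a]$ cover $\RR$. Hence
\[
\|F\|_2^2\le\int_0^{(1+\eps)a}\sum_j|F(t_j+u)|^2\,du\le2\int_0^{(1+\eps)a}\sum_j|p_u(\partial)f(t_j)|^2\,du+\tfrac12\|F\|_2^2 .
\]
Combining this with \eqref{eq:omega}, \eqref{eq:pts} and \eqref{eq:sums} gives
\[
\|f\|_2\le\Bigl(\frac{CA\Omega}{|\Sigma_\delta|}\Bigr)^n\Bigl[\gamma^{-n-1/2}\|f\|_{L^2(\mu)}+e^{(11-A)a\Omega}\|f\|_2\Bigr].
\]
The prefactor is at most $(CAa\Omega/n)^n\le e^{(C+\log A)a\Omega}$. For large $A$ the last term can therefore be absorbed on the left. Finally $n+\frac12\le(1+7\eps)a|\Sigma_\delta|/2\pi$ by \eqref{eq:n}. \qed

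\subsection{Moving an error outwards}

For the lower bound we fix the thickness scale at $2\pi$ and dilate the spectrum by a large real parameter $\nu$. The first tool says that a sparse comb of bands can imitate any function on a given interval, at an arbitrarily small exponential price.

\begin{proposition}\label{prop:transport}
Let $T,B,b>0$ and $0<\eta<1/2$. There are $T'>T$ in $2\pi\NN$ and $0<\rho\le\eta$ with the following property. Put $Z=\rho\ZZ+[-\eta\rho,\eta\rho]$. For all large $\nu$ and every $g\in\WA$ there is $\tilde g\in\WA$ such that
\begin{gather*}
\spec\tilde g\subset\nu Z\cap\bigl(\spec g+[-2\eta\nu,2\eta\nu]\bigr),\qquad\|\tilde g\|_\WA\le e^{b\nu}\|g\|_\WA,\\
|g-\tilde g|\le e^{-B\nu}\|g\|_\WA\ \text{ for }|t|\le T,\qquad|\tilde g|\le e^{-B\nu}\|g\|_\WA\ \text{ for }|t|\ge T'.
\end{gather*}
\end{proposition}

\begin{proof}
It is enough to treat $g=e^{ixt}$ and integrate in $x$. Choose $\vartheta>0$ with $\vartheta\log(4e/\eta)<b$, and put $k=\lceil\vartheta\nu\rceil$ and $h=\eta\rho\nu/2k$. Write $x=\lambda+y$ with $\lambda\in\rho\nu\ZZ$ and $0\le y<\rho\nu$. Newton interpolation of $y\mapsto e^{iyt}$ at $0,h,\dots,(k-1)h$ gives
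\[
P(t)=\sum_{l<k}\binom{y/h}l(e^{iht}-1)^l .
\]
Since $|\binom{y/h}l|\le(2k/\eta)^l/l!$, we have $\|P\|_\WA\le(4e/\eta)^k$. By the Hermite--Genocchi formula,
\[
|e^{iyt}-P(t)|\le(\rho\nu T)^k/k!\le(e\rho T/\vartheta)^k,\qquad|t|\le T.
\]
Fix $\rho$ so small that this is at most $e^{-(B+1)\nu}$.

If $T'$ is large enough, independently of $\nu$, Proposition \ref{prop:cutoff} gives $\psi$ with spectrum in $[-\eta\rho\nu/2,\eta\rho\nu/2]$ and $\|\psi\|_\WA=O(\nu)$, which is within $e^{-(B+b+1)\nu}$ of $1$ on $|t|\le T$ and of $0$ on $|t|\ge T'$. Take $\tilde g=e^{i\lambda t}P\psi$.
\end{proof}

\subsection{Exchanging an error for a smaller one}\label{sec:exchange}

In this subsection
\begin{equation}\label{eq:range}
\Lambda=\log(1/\gamma),\qquad\eps=\Lambda^{-1/3},\qquad\Lambda^{2/3}\le\log\Omega\le c\gamma^{-1/2},
\end{equation}
and $\gamma$ is smaller than a suitable absolute constant. For $q\in\NN$ let
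\[
E_q=\{t\in\RR:\dist(qt,2\pi\ZZ)\le2\pi\gamma\}.
\]

We need a weight whose logarithm is slightly concave as a function of $\log|x|$. With a large constant $C_0$ chosen below, let
\[
d(v)=C_0\Bigl(\sqrt\gamma+\frac1v+\frac{\Lambda v}\Omega\Bigr)\quad\text{for }\Lambda\le v\le\frac{3\Omega}{\Lambda^2},
\]
and $d(v)=0$ otherwise. Define
\[
\alpha(x)=1-\int_1^xd(v)\frac{dv}v,\qquad\phi_0(x)=\int_1^{\max(1,|x|)}\alpha(v)\frac{dv}v .
\]
The slope $\alpha$ decreases from $1$ to a value
\begin{equation}\label{eq:alpha}
\alpha_*\ge1-C_0\bigl(\sqrt\gamma\log\Omega+4/\Lambda\bigr)\ge3/4 .
\end{equation}
Put $\Phi=\phi_0(\Omega)+(\alpha_*-2\eps)\Lambda$ and
\[
\phi(x)=\begin{cases}-\Lambda,&|x|\le(1+\eps)/2,\\ \phi_0(x),&(1+\eps)/2<|x|\le\Omega,\\ \Phi,&|x|>\Omega,\end{cases}
\qquad\qquad w(j)=e^{\nu\phi(j/\nu)} .
\]
We call an integer $j$ \emph{inner}, \emph{active} or \emph{outer} when $j/\nu$ lies in the first, second or third of these ranges.

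\begin{proposition}\label{prop:exchange}
For all large $\nu$ and every active $j$ there are an integer $q=q(j)\in[1,\Omega]$ and coefficients $(c_l)_{l\in\ZZ}$ such that
\[
\sum_lc_le^{ilqt}=1\ \text{ on }E_q,\qquad\sum_l|c_l|\,w(j+lq)\le e^{-\nu\sqrt\gamma/2}\,w(j).
\]
\end{proposition}

\begin{proof}
By symmetry assume $x_0=j/\nu>0$. All terms $o(1)$ refer to $\nu\to\infty$ and are uniform in everything except $\gamma$ and $\Omega$.

\emph{Duality.} Fix $q$. By the Hahn--Banach theorem, the infimum of $\sum|c_l|w(j+lq)$ over sequences satisfying the first condition equals $\sup|\langle S,1\rangle|$. The supremum is over certain distributions $S$ on the circle, all of which are supported in $|\theta|\le2\pi\gamma$ and satisfy $|\langle S,e^{il\theta}\rangle|\le w(j+lq)$. For such an $S$ put
\[
G(z)=\langle S,e^{i\theta(\nu z-j)/q}\rangle,\qquad u=\nu^{-1}\log|G| .
\]
Then $G$ is entire, of exponential type at most $2\pi\gamma\nu/q$, and $G=O(1+x^2)$ on $\RR$. Moreover $u\le\phi$ on the lattice $\Gamma=x_0+(q/\nu)\ZZ$. It suffices to choose $q$ so that these properties imply
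\begin{equation}\label{eq:goal}
u(x_0)\le\phi(x_0)-\sqrt\gamma+o(1).
\end{equation}

\emph{From the lattice to the line.} Let
\[
H(v)=\sinc^{\lceil2\nu\rceil+2}(v/2q)\,\sinc^{\lceil\Lambda\nu\rceil}(v/\Lambda q).
\]
For real $x$, the function $G(z)H(z-x)$ is in $L^2(\RR)$ and has type less than $\pi\nu/q$. The sampling theorem gives
\[
|G(x)|\le\sum_{x+v\in\Gamma}|G(x+v)H(v)|.
\]
Two of the sinc factors already have sum $O(\nu)$ over the lattice, so we only need to bound the largest term with these two factors removed. In particular $u\le\Phi+o(1)$ on $\RR$.

Suppose now that $q\le\Omega/\Lambda^2$, and let $X=\max(|x|,q)$. Since $\alpha\le1$,
\[
e^{\phi_0(x+v)-\phi_0(X)}\le1+\frac{|v|}X\le\Bigl(1+\frac{3q^2}{X^2}\Bigr)\Bigl(1+\frac{v^2}{12q^2}\Bigr).
\]
The last factor is cancelled by $\sinc^2(v/2q)\le(1+v^2/12q^2)^{-1}$. Also $\phi\le\phi_0+\Lambda1_{\{|\cdot|>\Omega\}}$. If $|x|\le\Omega/2$ and $|x+v|>\Omega$, then $|v|/\Lambda q\ge e$, so the second factor of $H$ is at most $e^{-\Lambda\nu}$ in modulus. We conclude that
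\begin{equation}\label{eq:line}
u(x)\le\phi_0(X)+3q^2/X^2+\Lambda1_{\{|x|>\Omega/2\}}+o(1)\qquad(q\le\Omega/\Lambda^2).
\end{equation}
Since $G$ is bounded on $\RR$, for every $q$ we also have
\begin{equation}\label{eq:poisson}
u(z)\le2\pi\gamma|\im z|/q+\mathcal P[u](z),
\end{equation}
where $\mathcal P$ denotes the Poisson integral in the half-plane containing $z$.

\emph{Middle range: $\Lambda\le x_0\le\Omega/\Lambda^2$.} Take $q=\lceil\sqrt\gamma\,x_0\rceil\le x_0/4$. The function
\[
U(z)=u(z)-\phi_0(x_0)-\alpha(x_0)\log|z/x_0|
\]
is subharmonic away from $0$. It also satisfies \eqref{eq:poisson}, because $\log|z|$ is the Poisson integral of its boundary values. By concavity,
\[
\phi_0(x)-\phi_0(x_0)-\alpha(x_0)\log|x/x_0|\le0\qquad(|x|\ge1).
\]
On $[2x_0,3x_0]$ this quantity is at most $-c\,d(x_0)$, because $d\ge d(x_0)/3$ on $[x_0,3x_0]$. So \eqref{eq:line} gives
\[
U(x)\le-c\,d(x_0)1_{[2x_0,3x_0]}(x)+3\min\Bigl(1,\frac{q^2}{x^2}\Bigr)+\log^+\frac q{|x|}+\Lambda1_{\{|x|>\Omega/2\}}+o(1).
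\]

Consider the circle $|z-x_0|=x_0/2$. The second and third terms have integral at most $Cq$, and are at most $Cq^2/x_0^2$ for $|x|\ge x_0/4$. So their Poisson integrals on the circle are at most $Cq/x_0$. That of the fourth term is at most $C\Lambda x_0/\Omega$. The mean over the circle of the harmonic measure of $[2x_0,3x_0]$ is an absolute positive constant. The sub-mean-value inequality now yields
\begin{equation}\label{eq:balance}
U(x_0)\le C\Bigl(\frac{\gamma x_0}q+\frac q{x_0}+\frac{\Lambda x_0}\Omega\Bigr)-c\,d(x_0)+o(1),
\end{equation}
with $c$ and $C$ independent of $C_0$. We have $\gamma x_0/q\le\sqrt\gamma$ and $q/x_0\le\sqrt\gamma+1/x_0$. A large $C_0$ therefore gives \eqref{eq:goal}.

\emph{An interpolation bound for the two ends.} Let $\frac12\le\zeta\le2$ and $\zeta q/2\le x_0\le r/2$. Let $\Gamma'=\Gamma\cap[-\zeta q/2,\zeta q/2]$, a set of $k=\zeta\nu+O(1)$ points, and let $p$ be the monic polynomial with these zeros. Then $|p(x_0)|\le(2x_0)^k$ and $|p|\ge(r/2)^k$ on $|z|=r$. On $\Gamma'$ we have $|p'|\ge(q/\nu)^{k-1}(k-1)!\,2^{-k}$. Lagrange interpolation of $G$ on $\Gamma'$, with Hermite's contour integral for the remainder, gives
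\begin{equation}\label{eq:hermite}
u(x_0)\le\max\Bigl\{\max_{\Gamma'}u+\zeta\log\frac{x_0}q,\ \ \max_{|z|=r}u+\zeta\log\frac{x_0}r\Bigr\}+C+o(1).
\end{equation}
Put $r_0=e^{\sqrt\Lambda}$. Then $\eps\log r_0=\Lambda^{1/6}$, and $\Lambda r_0\le\Omega$ by \eqref{eq:range}.

\emph{Low range: $(1+\eps)/2<x_0<\Lambda$.} Take $q=1$, $\zeta=1+\eps$ and $r=r_0$. On $\Gamma'$ we have $u\le-\Lambda$. By \eqref{eq:line}, \eqref{eq:poisson} and $\phi_0(x)\le\log|x+i|$, we have $u\le\log r_0+C$ on $|z|=r_0$. Hence \eqref{eq:hermite} gives
\[
u(x_0)\le-\Lambda^{1/6}+2\log\Lambda+C\le\phi(x_0)-1 .
\]

\emph{High range: $\Omega/\Lambda^2<x_0\le\Omega$.} Take $q=\lceil\Omega/r_0\rceil$, $\zeta=\alpha_*-\eps$ and $r=q/\gamma$. Then $r_0/2\Lambda^2\le x_0/q\le r_0$. On $\Gamma'$,
\[
u\le\phi_0(q)\le\phi_0(x_0)-\alpha_*\log(x_0/q).
\]
So the first term in \eqref{eq:hermite} is at most $\phi_0(x_0)-\eps\log(r_0/2\Lambda^2)$. On $|z|=r$ we have $u\le\Phi+2\pi+o(1)$ by \eqref{eq:poisson}. Also $\phi_0(\Omega)\le\phi_0(x_0)+2\log\Lambda$. So the second term is at most
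\[
\Phi+\zeta\log(\gamma r_0)+C\le\phi_0(x_0)-\eps\Lambda+\sqrt\Lambda+2\log\Lambda+C .
\]
For small $\gamma$ we again obtain $u(x_0)\le\phi(x_0)-1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Let $\Lambda$ and $\eps$ be as in \eqref{eq:range}, and put $\Omega=1/(4\beta)$. If $C_2$ is large, the assumption $\kappa_0>0$ makes $\gamma$ and $\sqrt\gamma\log(1/\beta)$ as small as we need.

We shall construct a finite union of intervals $\Sigma'$, a $(\gamma,2\pi)$-thick set $E$ whose complement is a finite union of bounded intervals, and a number $\Phi'$. None of these depends on $\nu$. For all large $\nu$ we then find $f\in\WA$ with
\begin{equation}\label{eq:target}
\spec f\subset\nu\Sigma',\qquad|f(\pi)|\ge\tfrac14,\qquad|f|\le e^{-\Phi'\nu}\ \text{ on }E .
\end{equation}
Suppose first that $\log\Omega\ge\Lambda^{2/3}$, so that Section \ref{sec:exchange} applies.

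\emph{The sets.} Let $q_1,\dots,q_m$ be the sequence consisting of $\lceil4\Phi/\sqrt\gamma\rceil$ repetitions of the cycle $1,2,\dots,\lfloor\Omega\rfloor$. Put $B=2\Phi+\Lambda+1$ and $b=\sqrt\gamma/8$, and fix $0<\eta\le\eps/8m$. By Proposition \ref{prop:cutoff} there are $T_1\in2\pi\NN$ and, for each large $\nu$, a function $\psi$ with
\[
\spec\psi\subset[-\eps\nu/4,\eps\nu/4],\quad\|\psi\|_\WA=O(\nu),\quad\psi(\pi)\ge\tfrac34,\quad0\le\psi\le1,\quad\psi\le e^{-B\nu}\text{ for }|t|\ge T_1 .
\]
For $k=1,\dots,m$ apply Proposition \ref{prop:transport} with $T=T_k$, and denote the resulting $T'$ and $Z$ by $T_{k+1}$ and $Z_k$. Define $E$ to be
\[
E_1\ \text{ on }|t|\le T_1,\qquad E_{q_k}\ \text{ on }T_k<|t|\le T_{k+1},\qquad\RR\ \text{ on }|t|>T_{m+1}.
\]
Every interval of length $2\pi$ contains some $[l\pi,(l+1)\pi]$, and $E$ has measure at least $2\pi\gamma$ in the latter. So $E$ is $(\gamma,2\pi)$-thick. Let
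\[
\Sigma'=\bigl[-\tfrac12-\eps,\tfrac12+\eps\bigr]\cup\bigcup_{k=1}^m\bigl(Z_k\cap[-\Omega-1,\Omega+1]\bigr).
\]
The combs have total measure at most $Cm\Omega\eta$, which is as small as we wish when $\eta$ is small.

\emph{Packets.} A packet at stage $k$ is a function $g$, together with a centre $j\in\ZZ$ and a size $\mu\ge\|g\|_\WA$, such that
\begin{enumerate}
\item $\spec g$ lies within distance $(\eps/4+2(k-1)\eta)\nu$ of $j$;
\item $|g(t)|\le e^{-B\nu}\mu$ for $|t|\ge T_k$.
\end{enumerate}
Its weight is $\mu w(j)$. It is inner, active or outer according to its centre. A packet at stage $k$ is also a packet at stage $k+1$. The size of an active packet is at most its weight.

\emph{The initial function.} Let $p=\lceil2\Lambda\nu\rceil$. Take the $p$-fold convolution of the uniform density on $[-1/p,1/p]$, centre it at $\pi$, and extend it $2\pi$-periodically. The result $P(t)=\sum_jP_je^{ijt}$ vanishes on $E_1$ and satisfies
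\[
P(\pi)\ge\tfrac12,\qquad|P_j|\le\min\bigl(1,(p/|j|)^p\bigr).
\]
For $|j|\le ep$ we have $w(j)\le(6\Lambda)^\nu$. For $|j|>ep$ we have $w(j)\le(|j|/\nu)^\nu e^{\Lambda\nu}$. Since $p-\nu-2\ge\Lambda\nu$, this gives $|P_j|w(j)\le(p/\nu)^\nu(p/j)^2$.

Hence $f_0=P\psi$ is the sum of the stage 1 packets $P_je^{ijt}\psi$, with sizes $|P_j|\max(1,\|\psi\|_\WA)$ and total weight $W\le(7\Lambda)^\nu$. Moreover $f_0(\pi)\ge\frac38$, and $|f_0|\le pe^{-B\nu}\le e^{-\Phi\nu}$ on $E$.

\emph{Step $k$.} Consider every current active packet $g$ whose centre satisfies $q(j)=q_k$. Take $\tilde g$ from Proposition \ref{prop:transport}, with $T=T_k$, and $(c_l)$ from Proposition \ref{prop:exchange}. Set $\tilde g$ aside, and replace $g$ by the functions
\[
g_l=c_le^{ilq_kt}(g-\tilde g),\qquad\text{with centres }j+lq_k\text{ and sizes }2e^{b\nu}|c_l|\mu .
\]
We have $|g-\tilde g|\le2e^{-B\nu}\mu$ both for $|t|\le T_k$ and for $|t|\ge T_{k+1}$. So the $g_l$ are packets at stage $k+1$. Their total weight is at most $e^{-\nu\sqrt\gamma/4}$ times the weight of $g$.

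The error made in this replacement is
\[
g-\tilde g-\sum_lg_l=\Bigl(1-\sum_lc_le^{ilq_kt}\Bigr)(g-\tilde g).
\]
It vanishes on the part of $E$ in the zone $T_k<|t|\le T_{k+1}$. Since $\sum|c_l|\le e^{(\Phi+\Lambda)\nu}$, the choice of $B$ makes it at most $e^{-\Phi\nu}\mu$ outside that zone. The total weight never increases, so the errors of step $k$ add up to at most $e^{-\Phi\nu}W$ on $E\cup[-T_1,T_1]$.

\emph{The final function.} An active packet present at the start of a cycle is replaced during that cycle. So each cycle multiplies the total weight of the active packets by at most $e^{-\nu\sqrt\gamma/4}$. After step $m$ their total size is therefore at most $e^{-\Phi\nu}W$. The same bound holds for the outer packets, on which $w=e^{\Phi\nu}$.

Let $f$ be the sum of the inner packets and of all the functions set aside. Then $\spec f\subset\nu\Sigma'$, and
\[
|f-f_0|\le(m+2)e^{-\Phi\nu}W\qquad\text{on }E\cup[-T_1,T_1].
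\]
This proves \eqref{eq:target} with $\Phi'=\Phi-\log(8\Lambda)$. Since $\Phi\ge(\alpha_*-2\eps)(\log\Omega+\Lambda)$, \eqref{eq:alpha} gives
\begin{equation}\label{eq:Phi}
\Phi'\ge\bigl(1-C\sqrt\gamma\log(1/\beta)-C\eps\bigr)\log(1/\beta\gamma).
\end{equation}

\emph{The case $\log\Omega<\Lambda^{2/3}$.} Here a single band suffices, much as in \cite{Ko}. Take $\psi$ and $T_1$ as above with $B=\Lambda$, and put
\[
f=\sin^{\lfloor\nu\rfloor}(t/2)\,\psi,\qquad\Sigma'=\bigl[-\tfrac12-\eps,\tfrac12+\eps\bigr],\qquad E=E_1\cup\{|t|>T_1\}.
\]
On $E_1$ we have $|\sin(t/2)|\le\pi\gamma$. So \eqref{eq:target} and \eqref{eq:Phi} hold with $\Phi'=\Lambda-2$.

\emph{Conclusion.} Let $\Sigma$ be a small closed neighbourhood of $\Sigma'$. We can arrange that $1\le|\Sigma|\le1+3\eps$, with the central interval carrying almost all of the measure. In the first case $\diam\Sigma\le4\Omega=1/\beta$, and in the second $\Sigma$ is an interval. Thus $|\Sigma|\ge\beta\diam\Sigma$.

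Fix a Schwartz function $\varphi$ with $\spec\varphi\subset[-1,1]$ and $\varphi(\pi)=1$. For large $\nu$, the function $f_\nu=f\varphi$ satisfies
\begin{equation}\label{eq:final}
\spec f_\nu\subset\nu\Sigma,\qquad|f_\nu(\pi)|\ge\tfrac14,\qquad|f_\nu|\le e^{-\Phi'\nu}|\varphi|\ \text{ on }E .
\end{equation}
The first two properties give $\|f_\nu\|_2\ge c\nu^{-1/2}$. With $a=2\pi\nu$, the function $f_\nu(t/\nu)$ has spectrum in $\Sigma$ and the set $\nu E$ is $(\gamma,a)$-thick. Hence
\[
\KK(\Sigma,a,\gamma)\ge c\nu^{-1/2}e^{\Phi'\nu}.
\]
For large $C_2$, \eqref{eq:Phi} gives the strict inequality $\Phi'>\kappa_0|\Sigma|$, and the theorem follows. \qed

\subsection{Proof of Corollaries \ref{cor:rate} and \ref{cor:nopoly}}

Translate $\Sigma$ so that its convex hull is centred at $0$, and apply Theorem \ref{thm:upper} with $\Omega=\frac12\diam\Sigma+\delta$. Let $a\to\infty$ and then $\delta,\eps\to0$. Since $|\Sigma_\delta|\to|\Sigma|$, we get $\kappa(\beta,\gamma)\le\log(C_1/\beta\gamma)$. The bound $\kappa\ge\kappa_0$ is Theorem \ref{thm:lower} if $\kappa_0>0$, and is trivial otherwise.

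For Corollary \ref{cor:nopoly}, take $\log(1/\beta)=1/(4C_2\sqrt\gamma)$, so that $\kappa_0\ge c\gamma^{-1/2}$ for small $\gamma$. Cover the set $\Sigma$ of Theorem \ref{thm:lower} by $n$ intervals of length $b$ with $nb\le2|\Sigma|$. Enlarging the spectrum does not decrease $\KK$, and $n(1+ab)\le4a|\Sigma|$ once $ab\ge1$. \qed

\section{Entire spectrum}\label{sec:spectrum}

We return to Vandermonde matrices, whose singular values we denote by $\sigma_1\ge\dots\ge\sigma_s$. The next theorem compares an incomplete record with a complete one of half the length. The factor lost depends on the set occupied by the clusters. It does not depend on the number of nodes, their multiplicities or their separation.

\begin{theorem}\label{thm:vand}
Let $\Sigma,\delta,\Omega,a,\gamma,K$ be as in Theorem \ref{thm:upper}, with $a\in\NN$ and $\Omega\le c\gamma$. Suppose that $\xv+[-\delta,\delta]\subset\Sigma$, that $N\ge a$, and that $R\subset\{0,\dots,N\}$ is $(\gamma,a)$-thick. Then for $m=1,\dots,s$,
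\begin{equation}\label{eq:vand}
\sigma_m(\VV_R(\xv))\ge\frac1{4K}\,\sigma_m\bigl(\VV_{\lfloor N/2\rfloor}(\xv)\bigr)-C\sqrt{sN}\,e^{-cN\delta}.
\end{equation}
If $N\delta\ge C(s+\log(NK))$, the last term can be omitted.
\end{theorem}

\begin{proof}
Put $k=\lfloor N\delta/4800\rfloor$. We may assume $k\ge1$, since otherwise \eqref{eq:vand} is trivial for large $C$. Write $t'=t-N/2$ and $I=\{|t'|\le N/3\}$. Proposition \ref{prop:cutoff}, with $T=5N/12$ and $r=\delta$, gives a function $\psi$ of $t'$ with $\psi\ge\frac12$ on $I$ and $\psi\le(N/100|t'|)^k$ outside $[0,N]$.

Let $P(t)=\sum_jc_je^{itx_j}$ and $f=P\psi$, so that $\spec f\subset\Sigma$. The set $R\cup(\ZZ\setminus[0,N])$ is $(\gamma,a)$-thick in $\ZZ$. Theorem \ref{thm:upper}(ii) gives
\begin{equation}\label{eq:tail}
\|f\|_2\le K\bigl(\|\VV_R\cv\|_2+\mathcal T\bigr),\qquad\mathcal T:=\|f\|_{\ell^2(\ZZ\setminus[0,N])}.
\end{equation}
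We have $\|f\|_2=\|f\|_{\ell^2(\ZZ)}$, and $I$ contains $\lfloor N/2\rfloor+1$ consecutive integers. So
\[
\|f\|_2\ge\tfrac12\|\VV_{\lfloor N/2\rfloor}\mathbf U\cv\|_2
\]
for a fixed unitary diagonal matrix $\mathbf U$. From $|P|\le\sqrt s\,\|\cv\|_2$ we get $\mathcal T\le C\sqrt{sN}\,50^{-k}\|\cv\|_2$. Now \eqref{eq:vand} follows from the Courant--Fischer principle.

For the last claim, Tur\'an's inequality (as stated in \cite{BG}) gives $|P(t)|\le(33|t'|/N)^s\sup_I|P|$ outside $[0,N]$. Also $\sup_I|P|\le2\|f\|_\infty\le2\|f\|_2$. Hence
\[
\mathcal T\le C\sqrt N\,50^{s-k}\|f\|_2\le\|f\|_2/2K,
\]
and this term can be absorbed in \eqref{eq:tail}.
\end{proof}

Under the last hypothesis of Theorem \ref{thm:vand}, any lower bound for consecutive rows passes to $\VV_R$. For instance, if $\xv$ and $N'=\lfloor N/2\rfloor$ also satisfy the clustering assumptions of \cite{BG}, with minimal separation $\Delta$ and clusters of at most $\ell$ nodes, then
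\[
\sigma_{\min}(\VV_R(\xv))\ge\frac cK\sqrt N\Bigl(\frac{N'\Delta}{32\pi e}\Bigr)^{\ell-1}.
\]

The rate of $K$ in \eqref{eq:vand} is asymptotically optimal in the range of Corollary \ref{cor:rate}.

\begin{theorem}
Let $\Sigma$ be any dilate, contained in $[-1,1]$, of the set constructed for Theorem \ref{thm:lower}. For all large $a\in\NN$ and all $N\ge N_0(a)$ there are nodes $\xv\subset\Sigma$ and a $(\gamma/2,a)$-thick set $R\subset\{0,\dots,N\}$ such that $\VV_{\lfloor N/2\rfloor}(\xv)$ has orthogonal columns, while
\[
\sigma_{\min}(\VV_R(\xv))\le\sqrt N\exp\bigl(-\kappa_0\,a|\Sigma|/2\pi\bigr).
\]
\end{theorem}

\begin{proof}
Rescale $f_\nu$ and $E$ in \eqref{eq:final} to a Schwartz function $f$ with spectrum in $\Sigma$ and a $(\gamma,a)$-thick set $E_a$. The set $F=\ZZ\setminus E_a$ is finite. The number of components of $E_a$ does not depend on $a$, so $\ZZ\setminus F$ is $(\gamma/2,a)$-thick for large $a$. By \eqref{eq:final} and the strict inequality at the end of Section \ref{sec:lower}, for large $a$ we have
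\[
\|f\|_{\ell^2(\ZZ)}\ge\tfrac14,\qquad\|f\|_{\ell^2(\ZZ\setminus F)}\le\tfrac1{10}\exp\bigl(-\kappa_0\,a|\Sigma|/2\pi\bigr).
\]

Let $M=\lfloor N/2\rfloor+1$, $\xv=\Sigma\cap\frac{2\pi}M\ZZ$ and $R=\{0,\dots,N\}\setminus(F+M\ZZ)$. For large $N$ the set $R$ is $(\gamma/2,a)$-thick, and the columns of $\VV_{M-1}(\xv)$ are orthogonal. By Poisson summation, $\sum_lf(t+lM)=\sum_jc_je^{itx_j}$ for some vector $\cv$. The range $\{0,\dots,N\}$ lies within two periods. Hence, as $N\to\infty$,
\[
M\|\cv\|_2^2\to\|f\|_{\ell^2(\ZZ)}^2,\qquad\limsup\|\VV_R\cv\|_2^2\le2\|f\|_{\ell^2(\ZZ\setminus F)}^2 .
\]
The claim follows.
\end{proof}

\end{document}
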